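# A Short Proof of the Global Markov Property for a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal discovery from a mixture of directed acyclic graphs (DAGs) rests on a global Markov property, stated as Theorem 1 of Strobl (2019a). That statement is known to be false as printed. We give a short proof of its published correction (Strobl, 2023) in full generality, allowing any number of mixture variables, discrete or continuous, latent or observed. The proof starts from the definitions and uses neither moral graphs nor the Markov property of a single DAG. Its main step splices two values of the mixture variables into a third. When these variables have finite ranges, the argument also yields every conditional independence that the model guarantees.

**Keywords:** Mixture of DAGs, Global Markov property, d-separation, Causal discovery

## 1. The Problem

A global Markov property turns separation in a graph into conditional independence (CI). We study this property when the graph differs from sample to sample. Independent *mixture variables*, such as time and sex, select a DAG, and the remaining variables follow that DAG.

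The main theorem of Strobl (2019a) asserts that d-separation in every one of these DAGs implies CI in the mixture. A switch refutes the assertion. Let $C$ copy one of two independent bits $A$ and $B$, with a coin $M$ deciding which. No single DAG connects $A$ to $B$, but given $C=1$ they cannot both be zero.

We therefore cannot prove the printed statement. We prove the author's corrected statement, in which the DAGs share their mixture vertices. The model and the conclusion stay the same.

**Practical Significance.** The Causal Inference over Mixtures (CIM) algorithm needs the Markov property to interpret its tests. We deduce its soundness for the corrected graph as well.

**Technical Significance.** The difficulty is to divide the variables into an $A$ side and a $B$ side in a way that works for all of the DAGs at once. We obtain the division from one minimality argument, with no cases according to the number or position of the mixture variables. The only outside result in the proof is Tonelli's theorem.

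Section 2 reviews earlier work, and Sections 3 and 4 fix the definitions. Section 5 contains the entire proof of the main theorem. Section 6 treats CIM, and Section 7 concludes. Two supplementary propositions are proved in the Appendix.

## 2. Related Past Works

Lauritzen et al. (1990) prove the Markov property of a single DAG by passing to an ancestral set, moralizing it and splitting the density in two. Spirtes (1994) treats mixtures through the union of their DAGs, which misses some CI relations. Strobl (2019a) instead moralizes the disjoint union. That argument fails because two copies of one variable can fall on opposite sides of the split. A second attempt (Strobl, 2019b) changes the separation criterion and requires several pages of cases. Saeed et al. (2020) give counterexamples to both versions.

Saeed et al. (2020, Theorem 3.2) also prove a correct version for one latent mixture variable with a finite range. They observe that one of the two separated sets must be d-separated from that variable, and they then apply a technical lemma. The observation does not extend to several mixture variables, since each set may have its own. Strobl (2023, Theorem 1) gives the general version that we prove here. We could not consult the appendix of that paper or the proof of the technical lemma. Our claim of simplicity relative to these two proofs thus rests on the few tools we need, and not on a line-by-line comparison.

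Several ingredients below are borrowed. The pruning test in Lemma 1 appears in Darwiche (2009), and the final splitting of the density follows Lauritzen et al. (1990). Fixing the value of the conditioning set is the viewpoint of context-specific independence (Boutilier et al., 1996). Splicing two inputs is a familiar device for decision trees (see Buhrman and de Wolf, 2002). Our contribution is to prune the DAGs *before* taking their union and to control that union with a shortest chain of components.

## 3. Background Material

### 3.1 Graphical Terminology

A *path* has distinct vertices and may traverse edges in either direction. Connected components also ignore direction. An interior vertex of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise. A vertex is an *ancestor* of a set if it has a directed path, possibly of length zero, to that set.

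Let $\boldsymbol A,\boldsymbol B,\boldsymbol C$ be disjoint sets of vertices. A path from $\boldsymbol A$ to $\boldsymbol B$ is *d-connecting* given $\boldsymbol C$ if all of its colliders are ancestors of $\boldsymbol C$ and none of its non-colliders lies in $\boldsymbol C$. We write $\boldsymbol A\perp\!\!\!\perp_d\boldsymbol B\mid\boldsymbol C$ when no such path exists.

### 3.2 Probabilistic Terminology

Densities are taken with respect to a product of $\sigma$-finite measures, and they may vanish. Tonelli's theorem lets us integrate in any order.

To prove the CI relation $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$, it suffices to write $f(\boldsymbol a,\boldsymbol b,\boldsymbol c)=h_1(\boldsymbol a)h_2(\boldsymbol b)$ for each fixed $\boldsymbol c$. Integrating this identity gives $f(\boldsymbol a,\boldsymbol b,\boldsymbol c)f(\boldsymbol c)=f(\boldsymbol a,\boldsymbol c)f(\boldsymbol b,\boldsymbol c)$.

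## 4. Mixtures of Acyclic Causal Processes

### 4.1 The Framework

Let $\boldsymbol Z$ be a finite set of variables, divided into the mixture variables $\boldsymbol M$ and the remaining variables $\boldsymbol X$. Each value $\boldsymbol m$ in the product of the ranges of the mixture variables measurably selects a DAG $\mathbb G^{\boldsymbol m}$ over $\boldsymbol Z$. Write $\mathrm{Pa}_{\boldsymbol m}(V)$ for the parents of $V$ in this DAG.

Mixture variables have no parents. Each $V\in\boldsymbol Z$ has a fixed set of mixture parents $\boldsymbol N_V=\mathrm{Pa}_{\boldsymbol m}(V)\cap\boldsymbol M$, and $\mathrm{Pa}_{\boldsymbol m}(V)$ depends on $\boldsymbol m$ only through the values of $\boldsymbol N_V$. The joint density is a product of conditional densities:

$$
f(\boldsymbol z)=\prod_{V\in\boldsymbol Z}f_V\big(z_V\mid \boldsymbol z_{\mathrm{Pa}_{\boldsymbol m}(V)}\big),\qquad \boldsymbol m=\boldsymbol z_{\boldsymbol M}. \tag{1}
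$$

This is Equation (6) of Strobl (2019a).

### 4.2 The Corrected Graph

The *mother graph* of Strobl (2019a) is the disjoint union of the finitely many distinct DAGs $\mathbb G^{\boldsymbol m}$. The *mixture graph* $\mathbb M$ of Strobl (2023) is obtained from it by identifying all copies of each mixture variable. In either graph, $\boldsymbol A'$ denotes the set of all copies of the members of $\boldsymbol A$.

The identification cannot be omitted:

**Proposition 1.** *Theorem 1 (the Markov property) and Theorem 2 (soundness of CIM) of Strobl (2019a) both fail for the mother graph.*

Appendix 8.1 verifies this for the switch. In the mixture graph of the switch, the path $A^0\to C^0\leftarrow M\to C^1\leftarrow B^1$ records the dependence that the mother graph misses.

## 5. The Global Markov Property for Mixtures of DAGs

We begin with an example from Strobl (2019a). One DAG contains $X_1\to X_2$, a second contains $X_2\to X_3$, and both contain $X_2\leftarrow M\to X_3$. Their union connects $X_1$ to $X_3$, although these variables are independent. Now first discard, within each DAG, the non-ancestors of $\{X_1,X_3\}$. The edge $X_1\to X_2$ disappears, and $X_1$ is isolated in the union of what remains. The same procedure proves the general result.

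**Theorem 1.** *Let $f$ satisfy Equation (1), and let $\boldsymbol A,\boldsymbol B,\boldsymbol C$ be disjoint subsets of $\boldsymbol Z$. If $\boldsymbol A'\perp\!\!\!\perp_d\boldsymbol B'\mid\boldsymbol C'$ in $\mathbb M$, then $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$.*

### 5.1 The Proof

Set $\boldsymbol D=\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C\cup\boldsymbol M$. We *prune* $\mathbb G^{\boldsymbol m}$ by keeping only the ancestors of $\boldsymbol D$ and deleting all edges out of $\boldsymbol C$. Call the result $\mathbb H^{\boldsymbol m}$. Prune $\mathbb M$ in the same way, using $\boldsymbol D'$ and $\boldsymbol C'$. Since mixture variables have no parents, the pruned $\mathbb M$ consists of copies of the graphs $\mathbb H^{\boldsymbol m}$ glued along $\boldsymbol M$.

**Lemma 1.** *If $\boldsymbol A'\perp\!\!\!\perp_d\boldsymbol B'\mid\boldsymbol C'$ in $\mathbb M$, then the pruned $\mathbb M$ has no path from $\boldsymbol A'$ to $\boldsymbol B'$.*

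*Proof.* Otherwise take such a path $\Pi$ with the fewest colliders. Its non-colliders have outgoing edges, so they lie outside $\boldsymbol C'$. By d-separation, some collider $W$ is then not an ancestor of $\boldsymbol C'$. As $W$ has parents and survived pruning, it has a directed path $\Delta$ to $\boldsymbol A'\cup\boldsymbol B'$, say to $\boldsymbol B'$. This path avoids $\boldsymbol C'$, so it survives too. Follow $\Pi$ from $\boldsymbol A'$ until it first meets $\Delta$, and then follow $\Delta$. The new path has fewer colliders, a contradiction. $\square$

*Proof of Theorem 1.* Fix a value $\boldsymbol c$ of $\boldsymbol C$, and consider only values of $\boldsymbol M$ that agree with it on $\boldsymbol C\cap\boldsymbol M$. Call a connected component of any of the corresponding graphs $\mathbb H^{\boldsymbol m}$ a *piece*. We will use one observation twice:

> $(\ast)$ If $K$ is a component of $\mathbb H^{\boldsymbol m}$ and $\boldsymbol n$ agrees with $\boldsymbol m$ on $K\cap\boldsymbol M$, then the vertices of $K$ keep their parents in $\mathbb G^{\boldsymbol n}$, and $K$ is a subgraph of $\mathbb H^{\boldsymbol n}$.

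Indeed, every $V\in K$ has $\boldsymbol N_V\subseteq K\cup\boldsymbol C$, so its parents do not change. Also, a shortest directed path from $V$ to $\boldsymbol D$ in $\mathbb G^{\boldsymbol m}$ lies in $K$, so $V$ remains an ancestor of $\boldsymbol D$.

*Step 1: no chain of pieces joins $\boldsymbol A$ to $\boldsymbol B$.* Suppose that $K_1,\dots,K_r$ are pieces such that $K_1$ meets $\boldsymbol A$, $K_r$ meets $\boldsymbol B$, and consecutive pieces share a variable. Choose $r$ as small as possible.

Let $K_i$ and $K_{i+1}$ be components of $\mathbb H^{\boldsymbol m}$ and $\mathbb H^{\tilde{\boldsymbol m}}$. If they share no mixture variable, let $\boldsymbol n$ equal $\boldsymbol m$ on $K_i\cap\boldsymbol M$ and $\tilde{\boldsymbol m}$ elsewhere. By $(\ast)$, both are subgraphs of $\mathbb H^{\boldsymbol n}$. They intersect, so one piece contains them both, and the chain can be shortened.

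Consecutive pieces therefore always share a mixture variable. Their copies then connect $\boldsymbol A'$ to $\boldsymbol B'$ in the pruned $\mathbb M$, contrary to Lemma 1.

*Step 2: the density splits.* By Step 1, we can partition $\boldsymbol Z$ into $\boldsymbol U_1\supseteq\boldsymbol A$ and $\boldsymbol U_2\supseteq\boldsymbol B$ so that every piece lies within one part. Let $\boldsymbol U_k^{\boldsymbol m}$ be the set of vertices of $\mathbb H^{\boldsymbol m}$ in $\boldsymbol U_k$.

For a given $\boldsymbol m$, integrate the variables outside $\mathbb H^{\boldsymbol m}$ out of Equation (1), children before parents. Each integration just removes that variable's factor. We are left with $P_1P_2$, where

$$
P_k=\prod_{V\in\boldsymbol U_k^{\boldsymbol m}}f_V\big(z_V\mid\boldsymbol z_{\mathrm{Pa}_{\boldsymbol m}(V)}\big).
$$

The product $P_k$ involves only $\boldsymbol U_k^{\boldsymbol m}$ and the constant $\boldsymbol c$. If $\boldsymbol m$ and $\boldsymbol n$ agree on $\boldsymbol U_k\cap\boldsymbol M$, then $(\ast)$, applied in both directions, gives $\boldsymbol U_k^{\boldsymbol m}=\boldsymbol U_k^{\boldsymbol n}$ with the same parent sets. Hence neither $P_k$ nor $\boldsymbol U_k^{\boldsymbol m}$ depends on the free variables of the other part.

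Now integrate each $P_k$ over $\boldsymbol U_k^{\boldsymbol m}\setminus\boldsymbol D$, and then over the mixture variables in $\boldsymbol U_k\setminus(\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C)$. We obtain $f(\boldsymbol a,\boldsymbol b,\boldsymbol c)=h_1(\boldsymbol a)h_2(\boldsymbol b)$. $\square$

### 5.2 Sharpness

Step 2 uses only the following condition:

> (P) For every value of $\boldsymbol C\cap\boldsymbol M$, the union of the graphs $\mathbb H^{\boldsymbol m}$ consistent with that value has no path from $\boldsymbol A$ to $\boldsymbol B$.

No weaker condition on the DAGs will do:

**Proposition 2.** *Suppose that each mixture variable has a finite range with at least two values, and fix the DAGs $\mathbb G^{\boldsymbol m}$. Then (P) holds if and only if $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C$ for all ranges of $\boldsymbol X$ and all densities satisfying Equation (1).*

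For finite mixtures, Step 2 thus proves the printed 2019 statement for exactly those DAGs and sets for which it is true. The proof is in Appendix 8.2. Saeed et al. (2020) give a related realizability result for one latent mixture variable.

## 6. Soundness of the Discovery Algorithm

Partition $\boldsymbol Z$ into observed, latent and selection variables $\boldsymbol O,\boldsymbol L,\boldsymbol S$, and divide $\boldsymbol O$ into waves. Let $\mathcal F$ be the union of the unpruned DAGs. CIM starts from the complete graph over $\boldsymbol O$ and conditions on $\boldsymbol S$ in every test. Its operations are as follows:

1. For $l=0,1,\dots$, it tests each remaining edge given each $l$-element set $\boldsymbol W$ of other current neighbors of one endpoint, taken from that endpoint's wave. On finding independence, it deletes the edge and stores $\boldsymbol W$.
2. It places arrowheads using the order of the waves and prior knowledge.
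3. Suppose that $O_i\,{*}\!\!\to O_j$, and that $O_k$ is adjacent to $O_j$ but not to $O_i$. It orients $O_j-\!\!{*}\,O_k$ if $O_j$ lies in the set stored for $O_i$ and $O_k$, or in another minimal separating set that it finds for them.
4. It closes the tails under transitivity.

Here $*$ stands for an arbitrary endpoint.

**Theorem 2.** *Let $f$ satisfy Equation (1), and suppose that every CI relation is a d-separation in $\mathbb M$. Assume that the prior knowledge is correct and that no variable is an ancestor in $\mathcal F$ of a variable in an earlier wave. With a CI oracle, the output of CIM has the following properties:*

*(a) If $O_i$ and $O_k$ are non-adjacent, then $O_i'\perp\!\!\!\perp_d O_k'\mid\boldsymbol W'\cup\boldsymbol S'$ in $\mathbb M$ for some $\boldsymbol W$ within the wave of one of them. If they are adjacent, then this fails for every set $\boldsymbol W$ of other same-wave neighbors of one of them.*

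*(b) If $O_i\,{*}\!\!\to O_j$, then $O_j\notin\mathrm{Anc}_{\mathcal F}(O_i)$. If $O_j-\!\!{*}\,O_k$, then $O_j\in\mathrm{Anc}_{\mathcal F}(\{O_k\}\cup\boldsymbol S)$.*

*Proof.* By Theorem 1 and the hypothesis, the oracle reports d-separation in $\mathbb M$. Neighborhoods only shrink, so operation 1 gives (a). It also stores only minimal separating sets, because their proper subsets were tested earlier. The arrowheads are correct by assumption.

For the tails we use a standard argument (see Tian et al., 1998). Let $\boldsymbol W$ be a minimal separating set for $O_i$ and $O_k$. Put $\boldsymbol E=\mathrm{Anc}_{\mathcal F}(\{O_i,O_k\}\cup\boldsymbol S)$ and $\boldsymbol W_0=\boldsymbol W\cap\boldsymbol E$. If $\boldsymbol W_0\ne\boldsymbol W$, then some path d-connects $O_i'$ and $O_k'$ given $\boldsymbol W_0'\cup\boldsymbol S'$. Each of its vertices is an ancestor of an endpoint or of a collider, so it lies in $\boldsymbol E'$. The path therefore avoids $(\boldsymbol W\setminus\boldsymbol W_0)'$ and remains d-connecting given $\boldsymbol W'\cup\boldsymbol S'$, a contradiction.

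Hence $\boldsymbol W\subseteq\boldsymbol E$. In operation 3 the arrowhead excludes $O_j\in\mathrm{Anc}_{\mathcal F}(O_i)$, so the new tail is correct. Operation 4 is correct because ancestry is transitive. $\square$

## 7. Conclusion

The Markov property for a mixture of DAGs is false for the mother graph and true for the mixture graph. We derived the true version from one fact: a component of a pruned DAG persists as long as its own mixture variables keep their values. This fact both divides the variables and splits the density. For finite mixtures, the resulting criterion is exact.

## References

C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1996.

H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1):21–43, 2002.

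A. Darwiche. *Modeling and Reasoning with Bayesian Networks*. Cambridge University Press, 2009.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H. G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

B. Saeed, S. Panigrahi, and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. In *International Conference on Machine Learning*, 2020. arXiv:2001.11940.

P. Spirtes. Conditional independence properties in directed cyclic graphical models for feedback. Technical report, Carnegie Mellon University, 1994.

E. V. Strobl. Improved causal discovery from longitudinal data using a mixture of DAGs. *Proceedings of Machine Learning Research*, 104, 2019a.

E. V. Strobl. The global Markov property for a mixture of DAGs. arXiv:1909.05418, 2019b.

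E. V. Strobl. Causal discovery with a mixture of DAGs. *Machine Learning*, 2023. doi:10.1007/s10994-022-06159-y. Cited in the version arXiv:1901.09475.

J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical report, University of California, Los Angeles, 1998.

## 8. Appendix

Theorems 1 and 2 do not depend on this appendix.

### 8.1 Proof of Proposition 1

Let $A,B,M$ be independent bits that equal one with probabilities $1/2$, $1/3$ and $1/2$. Set $C=A$ if $M=0$ and $C=B$ if $M=1$. Equation (1) holds with $A\to C\leftarrow M$ in $\mathbb G^0$ and $B\to C\leftarrow M$ in $\mathbb G^1$. The mother graph has no path from $A'$ to $B'$. Given $C=1$, however, the events $A=0$ and $B=0$ are each possible but cannot occur together. The printed Theorem 1 therefore fails.

The printed Theorem 2 assumes faithfulness to the mother graph, so we check that every d-connected pair is dependent. Below, $w$ denotes a value of the conditioning set.

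- The pair $A,C$ is dependent given any subset of $\{B,M\}$, because $P(C=1\mid A=1,w)-P(C=1\mid A=0,w)=P(M=0\mid w)$ is positive for some $w$. The pair $B,C$ is analogous.
- The pair $M,C$ is dependent given any subset of $\{A,B\}$, because $P(C=1\mid M=0,w)-P(C=1\mid M=1,w)=P(A=1\mid w)-P(B=1\mid w)$ is nonzero for some $w$.
- The pair $A,M$ is d-connected only when we condition on $C$. Given $C=1$, with or without $B=1$, the events $A=0$ and $M=0$ are each possible but cannot occur together. The pair $B,M$ is analogous.

Now place $A$ in wave 1 and $B$ in wave 2, with $\boldsymbol L=\{M\}$ and $\boldsymbol S=\{C\}$. CIM keeps the edge between $A$ and $B$, although $A'\perp\!\!\!\perp_d B'\mid\boldsymbol S'$ in the mother graph. This violates the first adjacency interpretation in List 1 of Strobl (2019a). $\square$

### 8.2 Proof of Proposition 2

Step 2 shows that (P) is sufficient. Suppose that (P) fails at some value of $\boldsymbol C\cap\boldsymbol M$. We construct a density under which $\boldsymbol A$ and $\boldsymbol B$ are dependent given $\boldsymbol C$.

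*The model.* Make the mixture variables uniform, and give each member of $\boldsymbol X\setminus\boldsymbol C$ an independent fair bit. The *seed* of a variable outside $\boldsymbol C$ is its bit, or its value if it is a mixture variable.

Let $R_V(\boldsymbol m)$ contain the variables outside $\boldsymbol C$ that have a directed path to $V$ in $\mathbb G^{\boldsymbol m}$ with no edge out of $\boldsymbol C$. The *view* $Y_V$ lists the members of $R_V(\boldsymbol M)$ together with their seeds.

Set each $V\in\boldsymbol X\setminus\boldsymbol C$ equal to its view, which is a function of its bit and its parents. Let each $V\in\boldsymbol X\cap\boldsymbol C$ be binary, equal to one with probability $\phi_V(Y_V)\in(0,1]$ given its parents. Here $Y_V$ is a function of the parents alone. Equation (1) then holds.

Condition from now on on the offending value of $\boldsymbol C\cap\boldsymbol M$, and let $P$ be the uniform law of the seeds. Conditioning further on all members of $\boldsymbol X\cap\boldsymbol C$ being one reweights $P$ by $\prod_V\phi_V(Y_V)$.

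For any possible view $y$, we have $Y_V=y$ exactly when the seeds listed in $y$ take their listed values. This is because those seeds fix the parents of $V$ and of every listed variable. In particular, $Y_V$ is a function of the seeds in $R_V=\bigcup_{\boldsymbol m}R_V(\boldsymbol m)$, where the union runs over the consistent values $\boldsymbol m$.

*A chain of views.* Every edge of $\mathbb H^{\boldsymbol m}$ has both ends in $R_V\cup\{V\}$ for some $V\in\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$. The failure of (P) therefore gives a sequence $V_0,\dots,V_r$ in $\boldsymbol A\cup\boldsymbol B\cup\boldsymbol C$ with $V_0\in\boldsymbol A$, $V_r\in\boldsymbol B$ and $R_{V_{i-1}}\cap R_{V_i}\neq\emptyset$ for all $i$.

Take a shortest such sequence. Its terms are distinct, its interior terms lie in $\boldsymbol X\cap\boldsymbol C$, and $R_{V_i}\cap R_{V_j}=\emptyset$ whenever $|i-j|\ge2$. Write $Y_i=Y_{V_i}$. Two facts hold under $P$.

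(i) *Given $Y_i$, the view $Y_{i+1}$ is independent of $(Y_0,\dots,Y_{i-1})$.* Conditioning on $Y_i$ fixes some seeds and leaves the rest independent, and the two sides use disjoint seeds.

(ii) *Consecutive views are dependent.* Take $W\in R_{V_{i-1}}\cap R_{V_i}$. We claim that $Y_i$ can list $W$ with any seed. This is clear if $W\in\boldsymbol X$. If $W\in\boldsymbol M$, take a shortest path witnessing $W\in R_{V_i}(\boldsymbol m)$. Only its second vertex has $W$ as a parent, and it has that parent in every DAG. The path thus survives any change in the value of $W$, which proves the claim. Some possible values of $Y_{i-1}$ and $Y_i$ therefore assign different seeds to $W$ and cannot occur together.

*Choosing the weights.* Set $\phi_V=1$ off the chain. Let $Q_i$ be $P$ reweighted by $\phi_{V_1},\dots,\phi_{V_{i-1}}$. We choose the weights inductively so that $Y_0$ and $Y_i$ are dependent under $Q_i$. Fact (ii) covers $i=1$.

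Suppose that the claim holds for some $i<r$. Let $\alpha_y$ and $\beta_y$ be the laws of $Y_0$ and $Y_{i+1}$ given $Y_i=y$ under $Q_i$. By (i), their joint conditional law is $\alpha_y\otimes\beta_y$, and $\beta_y$ is the same as under $P$. Positive weights do not change which $y$ are possible. Hence $\alpha$ is non-constant by induction, and $\beta$ is non-constant by (ii).

Some pair $x,y$ has both $\alpha_x\ne\alpha_y$ and $\beta_x\ne\beta_y$. To see this, take a pair on which $\alpha$ differs. If $\beta$ agrees on it, take a third point where $\beta$ differs; $\alpha$ distinguishes that point from one of the first two.

Condition $Q_i$ on $Y_i\in\{x,y\}$, and let $p\in(0,1)$ be the resulting probability of $x$. The joint law of $(Y_0,Y_{i+1})$ then differs from the product of its marginals by

$$
p(1-p)\,(\alpha_x-\alpha_y)\otimes(\beta_x-\beta_y)\neq0.
$$

This is the weak transitivity of binary variables (Pearl, 1988). Set $\phi_{V_i}=1$ on $\{x,y\}$ and $\phi_{V_i}=\varepsilon$ elsewhere. By continuity, the dependence persists for small $\varepsilon>0$, which completes the induction.

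Finally, $Q_r$ is the law of the seeds given a value of $\boldsymbol C$ that has positive probability. The views $Y_0$ and $Y_r$ are dependent under $Q_r$, and they are functions of $V_0\in\boldsymbol A$ and $V_r\in\boldsymbol B$. Thus $\boldsymbol A$ and $\boldsymbol B$ are dependent given $\boldsymbol C$. $\square$
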